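# On the number of states needed to approximate the arms of a restless bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**
A restless multi-armed bandit with large arms is often solved by aggregating the states of each arm and lifting a policy of the smaller model. We study the worst-case number $M(n,\eta)$ of aggregated states per arm needed to lose at most $\eta$ per arm from every initial state. The discount factor is fixed, rewards lie in $[0,1]$, and at most $m$ of the $n$ arms are active. The worst case is over $m$ and over arms with arbitrary Borel state spaces. As $\eta\to0$, we show that $\ln\ln M(n,\eta)$ has order $\ln n\cdot\ln(1/\eta)$ for $2\le n\le\eta^{-\nu}$, for any fixed $\nu<1$. It falls back to order $\ln(1/\eta)$ once $n$ exceeds a constant multiple of $\eta^{-2}$, and its maximum over $n$ has order $\ln^2(1/\eta)$. Certainty equivalence attains the upper bounds, and the lower bounds hold for every lifted policy. For two arms, exponentially many states in a power of $1/\eta$ suffice. Certifying the same accuracy with the bounds of Sinha and Mahajan (2025) can take doubly exponentially many states in Wasserstein distance, and unboundedly many in total variation.

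**Keywords** Restless multi-armed bandits · State aggregation · Certainty equivalence · Lower bounds · Sum-check protocol

## 1 Introduction

When a Markov decision process (MDP) is too large for dynamic programming, a standard remedy is to merge states and solve the smaller model. Classical results bound the loss when merged states have similar rewards and transition laws (Whitt, 1978; Müller, 1997). In a restless multi-armed bandit (RMAB), $n$ independent arms compete for $m$ activations per step (Whittle, 1988). It is natural to merge states arm by arm, because the smaller model is then again an RMAB.

Sinha and Mahajan (2025) develop the sensitivity theory of this procedure. They take an aggregation function for each arm as given, and bound the loss of a lifted policy through the errors in each arm's rewards and transitions. This raises a question: *how many aggregated states does an arm need, and how close to that number can such a bound get?*

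For a general MDP, it is enough to merge states with similar optimal action values (Tsitsiklis & Van Roy, 1996; Abel et al., 2016). Hutter (2014) deduces a bound on the number of aggregated states that does not depend on the original state space. That aggregation reads the joint state, so it destroys the product structure of an RMAB. An aggregation of one arm has to work for every state of the other arms.

Several neighboring problems have been studied. Ren et al. (2017) and Mostaani et al. (2020) consider compression of local observations in distributed control. Delimpaltadakis and Gleizer (2025) bound the size of abstractions that reproduce trajectories. Wu et al. (2026) bound the samples needed by certainty equivalence in weakly coupled MDPs. Papadimitriou and Tsitsiklis (1999) show that RMABs are computationally hard. We know of no earlier work that determines the size of an arm-by-arm aggregation.

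The paper makes three contributions, all for discounted problems with rewards in $[0,1]$ and at most $m$ active arms.

1. We give every arm an aggregation function whose size does not depend on its state space and whose definition does not depend on the other arms. The lifted optimal policy of the aggregated model is near-optimal. No continuity or indexability is needed.
2. We prove lower bounds that match up to a constant factor in $\ln\ln M$, for a fixed discount factor. They match for $n\le\eta^{-\nu}$ with fixed $\nu<1$, for $n$ beyond a constant multiple of $\eta^{-2}$, and for the maximum over $n$. Systems of intermediate size turn out to be the hardest to aggregate.
3. We show that, already for two arms, the bounds of Sinha and Mahajan can require a further exponential in the number of states under Wasserstein distance, and unboundedly many states under total variation.

The upper bound adapts the multilevel estimator of Beck et al. (2023), a relative of sparse sampling (Kearns et al., 2002), and the derandomization of Babai and Kimmel (1997). The main lower bound embeds a sum-check protocol (Lund et al., 1992), in its tensor-code form (Meir, 2013), in an RMAB. The activation constraint alone enforces the checks.

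Section 2 states the results, Sect. 3 builds the hard instances, Sect. 4 gives the proofs, and Sect. 5 concludes.

### 1.1 Notation used

Superscripts index arms, and bold letters denote vectors over arms. We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for a random variable $Y$. For a prime $q$, the field $\mathbb F_q$ is identified with $\{0,\dots,q-1\}$. Constants in $O(\cdot)$ are absolute.

## 2 Problem formulation and main results

### 2.1 Restless multi-armed bandits

An arm $\alpha^i$ has a Borel state space $\mathsf S^i$, actions $\{0,1\}$, a transition kernel $p^i(\cdot\mid s,a)$, and a measurable reward $r^i(s,a)\in[0,1]$. An RMAB consists of $n\ge2$ arms and a budget $1\le m<n$. The feasible actions are
$$\mathsf A(m)=\Big\{\boldsymbol a\in\{0,1\}^n:\sum_i a^i\le m\Big\}.$$
Given the action, the arms move independently and their rewards add.

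The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $V^\pi$ for the value of a policy $\pi$, and $V^*$ and $Q^*$ for the optimal value and action-value functions. Let $\mathrm{Gap}^\pi=\|V^*-V^\pi\|_\infty$.

### 2.2 Aggregation and certainty equivalence

An *aggregation function* for arm $i$ is a measurable map $\phi^i:\mathsf S^i\to[M]$. Put $\phi(\boldsymbol s)=(\phi^i(s^i))_{i\in[n]}$. A map $\hat\pi:[M]^n\to\mathsf A(m)$ gives the *lifted policy* $\hat\pi\circ\phi$.

**Definition 1** Choose any representative $s_x$ of each nonempty class $x$ of $\phi^i$. The *quotient arm* has these classes as its states, with
$$\hat r^i(x,a)=r^i(s_x,a),\qquad \hat p^i(x'\mid x,a)=p^i\big((\phi^i)^{-1}(x')\mid s_x,a\big).$$
A *certainty equivalent policy* is the lift of an optimal policy of the RMAB formed by the quotient arms.

### 2.3 Problem formulation: the size of an approximate arm

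**Definition 2** $M(n,\eta)$ is the least $M$ with the following property. Every RMAB with $n$ arms, whatever its budget, admits aggregation functions with values in $[M]$ and a lifted policy with $\mathrm{Gap}^{\hat\pi\circ\phi}\le n\eta$.

Here the aggregation functions and the policy may depend on the whole RMAB. A lower bound on $M(n,\eta)$ therefore applies to every approximate model and every heuristic for it, including the Whittle index policy.

**Problem 1** Determine how $M(n,\eta)$ depends on $n$ and $\eta$.

### 2.4 Main result

**Theorem 1** *Let $\eta\in(0,\frac12]$ and $n\ge2$. Put $n_*=n$ if $n<4H^8/\eta^2$, and $n_*=2$ otherwise. Every arm has an aggregation function, depending only on that arm and on $(\gamma,\eta,n)$, with at most $M$ values, where*
$$\ln\ln M=O\big(H\ln(H/\eta)\ln(n_*H)\big).\tag{1}$$
*With these functions, in every RMAB with $n$ arms, every certainty equivalent policy has gap at most $n\eta$.*

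**Theorem 2** *Let $T\ge1$ be an integer. The following bounds are witnessed by arms with finite state spaces.*

*(a) If $n\ge2$ and $\eta<\gamma^{T+1}/24$, then $\log_2M(n,\eta)>2^{T-3}$.*

*(b) Let $q$ be prime, let $k\ge1$ be an integer, and let $n\ge N:=2k(q-1)+1$. If*
$$n\eta<\Delta:=2^{-21}\gamma^{T+1}(1-1/q)^TN^{-13}T^{-4},\tag{2}$$
*then $M(n,\eta)\ge q^{k^T}$.*

In part (b), increasing $k$ costs only a polynomial factor in accuracy, whereas it raises the number of bits needed to about $k^T$.

**Corollary 1** *Fix $\gamma,\nu\in(0,1)$. For all small $\eta$, with constants that depend only on $\gamma$ and $\nu$,*
$$\ln\ln M(n,\eta)=\begin{cases}\Theta\big(\ln n\cdot\ln(1/\eta)\big),&2\le n\le\eta^{-\nu},\\ \Theta\big(\ln(1/\eta)\big),&n\ge4H^8/\eta^2,\end{cases}\tag{3}$$
*and*
$$\max_{n\ge2}\ \ln\ln M(n,\eta)=\Theta\big(\ln^2(1/\eta)\big).\tag{4}$$
*If $\gamma\ge\frac12$ and $\eta$ is small in terms of $\gamma$, the left side of (4) lies between two absolute positive multiples of $H\ln^2(1/\eta)$.*

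The proofs are in Sect. 4.

### 2.5 Discussion of the results

#### 2.5.1 The role of the number of arms

The number of bits needed per arm is polynomial in $1/\eta$ both for boundedly many arms and for very many arms. For $n\approx\eta^{-1/2}$ it is quasi-polynomial. With few arms, the rest of the system can put only simple questions to a given arm. With very many arms, it acts through a sequence of prices. In between, it can run an interactive proof about the arm's state.

#### 2.5.2 Comparison with bounds based on integral probability metrics

For a function class $\mathfrak F$, let $d_{\mathfrak F}(\mu,\mu')=\sup_{f\in\mathfrak F}|\int f\,d\mu-\int f\,d\mu'|$. Sinha and Mahajan (2025) call an arm on $\hat{\mathsf S}^i$, with a map $\phi^i:\mathsf S^i\to\hat{\mathsf S}^i$, an $(\varepsilon^i,\delta^i)$-approximation if, for all $s$ and $a$,
$$|r^i(s,a)-\hat r^i(\phi^i(s),a)|\le\varepsilon^i,\qquad d_{\mathfrak F}\big(\tilde p^i(\cdot\mid s,a),\hat p^i(\cdot\mid\phi^i(s),a)\big)\le\delta^i.$$
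Here $\tilde p^i$ is the image of $p^i$ under $\phi^i$. Let $\hat V^*$ be the optimal value of the approximate RMAB, and put
$$\beta=H\Big(\sum_i\varepsilon^i+\gamma\,\rho_{\mathfrak F}(\hat V^*)\sum_i\delta^i\Big).$$
For total variation, $\rho_{\mathfrak F}$ is half the span. For Wasserstein distance, it is the Lipschitz constant with respect to the sum of the arm metrics. In both cases $\mathfrak F=\{f:\rho_{\mathfrak F}(f)\le1\}$. Their Proposition 3 gives
$$\|V^*-\hat V^*\circ\phi\|_\infty\le\beta.\tag{5}$$
The bound on the gap in their Theorem 1 is at least $\beta$.

**Proposition 1** *Let $n=2$ and $m=1$.*

*(a) For every $L\ge1$, there is a finite RMAB for which every total variation approximation with $\beta<\gamma/8$ has $|\hat{\mathsf S}^1|>L$.*

*(b) For every $T\ge1$, there is a finite RMAB for which every Wasserstein approximation with $\beta<\gamma^{T+1}/32$ has $|\hat{\mathsf S}^1|\ge\exp(2^{2^T}/16)$, whatever metrics are used.*

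Thus a Wasserstein certificate of accuracy $\eta$ can need $\exp(\exp(\eta^{-c}))$ states, while $\exp(\eta^{-C})$ states achieve that accuracy. Here $c,C>0$ depend only on $\gamma$. The quotient arms of Theorem 1 need not have transition laws close to the true ones.

#### 2.5.3 The special case of rested arms

Suppose that $m=1$ and that passive arms are frozen and earn nothing. Then it suffices to round each arm's Gittins index (Katehakis & Veinott, 1987), which takes of order $1/\eta$ states for fixed $\gamma$. Theorem 2(a) shows that two restless arms can already need exponentially many states in a power of $1/\eta$.

#### 2.5.4 Limitations

The bounds match only on the scale of $\ln\ln M$. Between the two ranges in (3), we prove only that $\ln\ln M$ lies between the orders $\ln(1/\eta)$ and $\ln^2(1/\eta)$. Theorem 1 concerns the optimal policy of the quotient model and makes no claim about computing it.

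## 3 Some illustrative examples

In both examples, an arm starts with a label. Its state records the time, the label, and its own history. After time $T+1$ it is absorbed. Rewards that are not specified are zero.

### 3.1 An example with table look-up

Let $m=\lfloor n/2\rfloor$. There are $m$ data arms, $m$ price arms, and one arm without rewards if $n$ is odd.

- A *data arm* is labeled by a table $X:\{0,1\}^T\to\{0,1\}$. Its action at time $0$ is a guess $c$. At each time $t\in[T]$, action $u_t$ earns $u_t/2$. At time $T+1$ the arm earns $\mathbb 1\{c=X(u_1,\dots,u_T)\}$.
- A *price arm* is labeled by $z\in\{0,1\}^T$. It earns $1-z_t$ if it is active at time $t\in[T]$.

Start all price arms with the same label $z$. If $d_t$ data arms have $u_t\ne z_t$, the total reward at time $t\in[T]$ is at most $m(1-z_t/2)-d_t/2$. The total at time $T+1$ is at most $m$. All these bounds are attained, with $d_t=0$, by guessing $X^i(z)$ on each data arm $i$, following $z$, and giving the unused budget to the price arms.

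A data arm that guesses wrongly must either deviate from $z$ or forgo its last reward. Hence, for every policy $\pi$ and each such initial state,
$$V^*-V^\pi\ge\tfrac12\gamma^{T+1}\cdot\#\{i:c^i\ne X^i(z)\}.\tag{6}$$

### 3.2 An example in which the arms verify a claim

An arm receives one bit per step, so the look-up above reaches only $2^T$ entries. We now reach $k^T$ entries in the same time. The first step is to show that one use of the activation constraint can impose a penalty involving many arms.

**Lemma 1** Let $N\ge3$, and let $h^1,\dots,h^N$ range over finite sets. Suppose that
$$\Psi(\boldsymbol h)=\sum_{e=1}^E\prod_{i\in I_e}f_{e,i}(h^i),\qquad |I_e|\le3,\quad|f_{e,i}|\le1.$$
There are independent, finitely valued random variables $C^i\in[0,1]$, where the law of $C^i$ depends only on $h^i$, such that
$$\mathbb E\min_{i\in[N]}C^i=\tfrac12+2^{-13}N^{-3}E^{-4}\,\Psi(\boldsymbol h).$$

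The proof is in Appendix A.

Take $q,k,N$ as in Theorem 2(b), and let $m=n-1$. The arms are as follows.

- Arm $1$ is labeled by a table $X:[k]^T\to\mathbb F_q$. On moving from time $t-1$ to time $t\in[T]$, it draws a fresh uniform vector $v_t\in\mathbb F_q^k$. Its record is $h^1=(X,v_1,\dots,v_T)$.
- The next $N-1$ arms form groups $\mathsf G_1,\dots,\mathsf G_k$ of size $q-1$ and a group $\mathsf G_0$ of size $k(q-1)$. Each is labeled by a query $z\in[k]^T$. Its record $h^i$ consists of its label and its actions $A^i_0,\dots,A^i_T$.
- The remaining $n-N$ arms are padding.

We consider initial states in which all queries are equal. The controller uses the groups to write numbers in unary:
$$y_t(j)=\sum_{i\in\mathsf G_j}A^i_{t-1},\qquad w_t=\sum_{i\in\mathsf G_0}A^i_t,\qquad t\in[T],\ j\in[k].$$
Put $X_0=X$, and contract one index at a time over $\mathbb F_q$:
$$X_t(u_{t+1},\dots,u_T)=\sum_{j\in[k]}v_t(j)\,X_{t-1}(j,u_{t+1},\dots,u_T).$$
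Then $X_T$ is a scalar determined by $h^1$. Define the integer residuals
$$R_t=\sum_{j\in[k]}v_t(j)y_t(j)-qw_t-\begin{cases}y_{t+1}(z_{t+1}),&t<T,\\X_T,&t=T.\end{cases}\tag{7}$$

We have $y_{t+1}(z_{t+1})=\sum_{j\in[k]}\sum_{i\in\mathsf G_j}\mathbb 1\{z_{t+1}=j\}A^i_t$, where each arm reads $z$ from its own label. So $R_t/q$ is a sum of at most $2N$ terms $f(h^1)g(h^i)$ with $|f|,|g|\le1$. It follows that
$$\Psi=\sum_{t\in[T]}(R_t/q)^2$$
has the form required by Lemma 1, with $E=4N^2T$ after adding zero terms.

On moving from time $T$ to time $T+1$, each arm $i\le N$ draws the cost $C^i$ given by Lemma 1. Padding arms have $C^i=1$. At time $T+1$, an arm earns $1$ if active and $1-C^i$ if passive. At least one arm must be passive, so the best total reward at that time is $n-\min_iC^i$. Thus
$$V^\pi\le\gamma^{T+1}\Big(n-\tfrac12-2^{-21}N^{-11}T^{-4}\,\mathbb E^\pi\Psi\Big),\tag{8}$$
with equality if the last action is chosen optimally.

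## 4 Proof of main result

### 4.1 Roadmap of the proof

For Theorem 1, each arm produces a short random sketch of its own future, from which $Q^*$ can be estimated. We merge states whose sketches have nearly the same law, as seen by this estimator. For large $n$, a Lagrangian relaxation reduces the problem to two arms. For Theorem 2, we show that in the examples of Sect. 3 a good first action reveals entries of the table.

### 4.2 Preliminary results

**Definition 3** A rule that assigns an aggregation function to every arm is *$(n,\xi)$-faithful* if, in every RMAB with $n$ arms,
$$|Q^*(\boldsymbol s,\boldsymbol a)-Q^*(\boldsymbol s',\boldsymbol a)|\le n\xi\quad\text{whenever }\phi(\boldsymbol s)=\phi(\boldsymbol s')\text{ and }\boldsymbol a\in\mathsf A(m).$$

The first lemma is standard; compare Hutter (2014, Theorem 7).

**Lemma 2** Under an $(n,\xi)$-faithful rule, every certainty equivalent policy has gap at most $2H^2n\xi$.

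**Proof** Let $\bar{\boldsymbol s}$ be the vector of representatives of $\phi(\boldsymbol s)$. At $\phi(\boldsymbol s)$, the quotient RMAB has the reward of $\bar{\boldsymbol s}$, and its next state is the image under $\phi$ of a successor of $\bar{\boldsymbol s}$. Put $d=\|Q^*-\hat Q^*\circ\phi\|_\infty$. The two Bellman equations give $|Q^*(\bar{\boldsymbol s},\boldsymbol a)-\hat Q^*(\phi(\boldsymbol s),\boldsymbol a)|\le\gamma d$. Hence $d\le n\xi+\gamma d$, that is, $d\le Hn\xi$.

The lifted policy $\pi$ is greedy for $\hat Q^*\circ\phi$, so $Q^*(\boldsymbol s,\pi(\boldsymbol s))\ge V^*(\boldsymbol s)-2d$. Summing this loss over time gives a gap of at most $2Hd$. □

**Lemma 3** Let $n\ge2$ and $\xi\in(0,\frac12]$. There are a finite set $\mathsf Z$, with $|\mathsf Z|\ge3$ and
$$\ln\ln|\mathsf Z|=O\big(H\ln(H/\xi)\ln(nH)\big),$$
and functions $g_m:\mathsf Z^n\times\mathsf A(m)\to[0,nH]$, $m<n$, that do not depend on the arms and have the following property. Every arm has a stochastic kernel $\sigma$ from its state space to $\mathsf Z$ such that, in every RMAB with $n$ arms,
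$$\big|Q^*(\boldsymbol s,\boldsymbol a)-\mathbb E\,g_m(Z^1,\dots,Z^n,\boldsymbol a)\big|\le n\xi/4,$$
where the $Z^i\sim\sigma^i(\cdot\mid s^i)$ are independent.

The proof is in Appendix B. The next lemma is the sampling step of Babai and Kimmel (1997).

**Lemma 4** Let $\mathfrak F$ be a finite family of functions $\mathsf Z\to[0,1]$, let $\tau>0$, and let $J=\lceil\tau^{-2}\ln(2|\mathfrak F|)\rceil$. Every distribution on $\mathsf Z$ is within $\tau$, in $d_{\mathfrak F}$, of the empirical distribution of some element of $\mathsf Z^J$.

**Proof** Draw $J$ independent samples. By Hoeffding's inequality and a union bound, they fail with probability at most $2|\mathfrak F|e^{-2J\tau^2}<1$. □

Let $\Lambda$ be the set of price sequences with $\lambda_0=0$ and $\lambda_t\in[0,H]$ for $t\ge1$. Define
$$W^i_\lambda(s,a)=\sup\ \mathbb E\sum_{t\ge0}\gamma^t\big(r^i(S_t,A_t)-\lambda_tA_t\big),$$
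where the supremum is over randomized, history-dependent policies for arm $i$ alone with $S_0=s$ and $A_0=a$. Put
$$D(\boldsymbol s,\boldsymbol a)=\inf_{\lambda\in\Lambda}\Big[m\sum_{t\ge0}\gamma^t\lambda_t+\sum_iW^i_\lambda(s^i,a^i)\Big].$$

**Lemma 5** For all $\boldsymbol s$ and all $\boldsymbol a\in\mathsf A(m)$, we have $0\le D(\boldsymbol s,\boldsymbol a)-Q^*(\boldsymbol s,\boldsymbol a)\le H^2\sqrt n/2$.

Relaxation gaps of order $\sqrt n$ are well known (Brown & Smith, 2020; Ghosh et al., 2023). Appendix C proves this version, which has no dependence on the state spaces.

### 4.3 Proof of Theorem 1

*Step 1: a faithful rule for any $n$.* Fix $\xi\in(0,\frac12]$ and apply Lemma 3. Let $\mathfrak F$ consist of all functions obtained from some $g_m/(nH)$ by fixing the action and all but one of the $n$ sketches. Then $|\mathfrak F|\le n^22^n|\mathsf Z|^{n-1}$.

Apply Lemma 4 with $\tau=\xi/(4nH)$, and order $\mathsf Z^J$. Let $\phi^i(s)$ be the first element whose empirical distribution is within $\tau$ of $\sigma^i(\cdot\mid s)$. This map is measurable and does not depend on the other arms.

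Suppose that $\phi(\boldsymbol s)=\phi(\boldsymbol s')$. For each arm, the two sketch laws are then within $2\tau$ in $d_{\mathfrak F}$. Replacing them one arm at a time changes $\mathbb Eg_m$ by at most $n\cdot2\tau\cdot nH=n\xi/2$. Adding the error $n\xi/4$ of Lemma 3 at both $\boldsymbol s$ and $\boldsymbol s'$ shows that the rule is $(n,\xi)$-faithful. Its size satisfies
$$\ln M=J\ln|\mathsf Z|=O\big(n^3H^2\xi^{-2}\ln^2|\mathsf Z|\big),$$
and therefore $\ln\ln M=O(H\ln(H/\xi)\ln(nH))$.

*Step 2: a smaller rule for $n\ge H^4/\xi^2$.* Divide the rewards of arm $i$ by $H$. Let $\phi^i$ be the function that the $(2,\xi/(4H))$-faithful rule of Step 1 assigns to this scaled arm.

Given $\lambda\in\Lambda$, pair the scaled arm with a clock arm, under budget $1$. The clock moves from $t$ to $t+1$ under both actions. In state $t$ it earns $\lambda_t/H$ if active and $0$ if passive. It is optimal to activate the clock whenever the scaled arm is passive, so this two-arm RMAB satisfies
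$$H\,Q^*\big((s,0),(a,0)\big)=W^i_\lambda(s,a)+\sum_{t\ge0}\gamma^t\lambda_t.$$

The function $\phi^i$ does not depend on the clock. Hence $\phi^i(s)=\phi^i(s')$ implies $|W^i_\lambda(s,a)-W^i_\lambda(s',a)|\le\xi/2$ for all $\lambda$ and $a$. In the original RMAB, $D$ therefore varies by at most $n\xi/2$ on a class of $\phi$. By Lemma 5, $Q^*$ varies by at most $n\xi/2+H^2\sqrt n/2\le n\xi$. So this rule is $(n,\xi)$-faithful, with $\ln\ln M=O(H\ln(H/\xi)\ln(2H))$.

Finally, take $\xi=\eta/(2H^2)$, so that $H^4/\xi^2=4H^8/\eta^2$, and apply Lemma 2. □

### 4.4 Proof of Theorem 2

*Part (a).* We use the example of Sect. 3.1 and the entropy bound for random access codes (Ambainis et al., 2002). Consider any lifted policy with $\log_2M\le2^{T-3}$. Choose the tables $X^i$ and the common label $z$ independently and uniformly.

The guess $c^i$ is a function of $\phi^i(X^i)$, $z$, and the other tables. Let $p_i$ be the probability that it is wrong. Write $\mathrm{Ent}$ for entropy in bits and $h_2$ for the binary entropy function. By Fano's inequality, independence, and subadditivity,
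$$h_2(p_i)\ge2^{-T}\sum_{u}\mathrm{Ent}\big(X^i(u)\mid\phi^i(X^i)\big)\ge2^{-T}\big(2^T-\log_2M\big)\ge\tfrac78.$$
Since $h_2(\frac14)<\frac78$, we get $p_i>\frac14$. By (6) and $m\ge n/3$, some initial state has loss at least $m\gamma^{T+1}/8\ge n\gamma^{T+1}/24>n\eta$.

*Part (b).* We use the example of Sect. 3.2. Define $y_t^*(j)=X_{t-1}(j,z_{t+1},\dots,z_T)$. Over $\mathbb F_q$,
$$\langle v_t,y^*_t\rangle=y^*_{t+1}(z_{t+1})\quad(t<T),\qquad\langle v_T,y^*_T\rangle=X_T.\tag{9}$$

The controller can write $y_t=y_t^*$ at time $t-1$, when $v_1,\dots,v_{t-1}$ are known. At time $t$ it can write
$$w_t=\Big\lfloor q^{-1}\sum_jv_t(j)y_t(j)\Big\rfloor\le k(q-1).$$
These actions are feasible if arm $1$ is kept passive. By (9), all residuals vanish. Since $\Psi\ge0$, (8) gives $V^*=\gamma^{T+1}(n-\frac12)$.

Now consider any policy whose first action has $y_1\ne y_1^*$. Let $B_t$ be the event that $y_t\ne y_t^*$ and $\langle v_t,y_t-y_t^*\rangle=0$ in $\mathbb F_q$. Both $y_t$ and $y_t^*$ are fixed before $v_t$ is drawn, so $B_t$ has conditional probability at most $1/q$ given the past. With probability at least $(1-1/q)^T$, none of the $B_t$ occurs.

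Suppose that none occurs and that all residuals vanish. If $y_t\ne y_t^*$ and $t<T$, then (7) and (9) give, over $\mathbb F_q$,
$$y_{t+1}(z_{t+1})=\langle v_t,y_t\rangle\ne\langle v_t,y^*_t\rangle=y^*_{t+1}(z_{t+1}).$$
By induction, $y_T\ne y_T^*$. Then $X_T=\langle v_T,y_T\rangle\ne\langle v_T,y^*_T\rangle=X_T$, a contradiction.

So some residual is a nonzero integer with probability at least $(1-1/q)^T$, and $\mathbb E\Psi\ge q^{-2}(1-1/q)^T$. By (8) and $q\le N$, the policy loses at least $\Delta$.

A lifted policy with gap at most $n\eta<\Delta$ must therefore write $y_1=X(\cdot,z_2,\dots,z_T)$ for every $X$ and $z$. Its first action depends on $X$ only through $\phi^1(X)$. Hence $\phi^1$ is injective on the $q^{k^T}$ tables. □

### 4.5 Proof of Corollary 1

All upper bounds follow from (1), since $n_*\le4H^8/\eta^2$.

Take the largest $T$ allowed in Theorem 2(a). This gives $\ln\ln M(n,\eta)=\Omega(\ln(1/\eta))$ uniformly in $n$. It proves the second case of (3), and the first case for $n\le4$.

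For $5\le n\le\eta^{-\nu}$, put $\zeta=\eta^{(1-\nu)/4}$ and $q=2$. Let $T$ be the largest integer with $(\gamma/2)^{T+1}\ge\zeta$. Let $N=2k+1$ be the largest odd integer not exceeding $\min\{n,\zeta^{-1/13}\}$. For small $\eta$,
$$\Delta\ge2^{-21}\zeta^2T^{-4}>\zeta^4\ge n\eta.$$
Moreover $k\ge2$, $\ln k=\Omega(\ln n)$, and $T=\Theta(\ln(1/\eta))$. Theorem 2(b) gives $\ln\ln M\ge T\ln k+\ln\ln2$, which completes (3).

For (4), let $q$ be the least prime with $q\ge H$, so that $1-1/q\ge\gamma$. Take
$$k=\lfloor\eta^{-1/28}\rfloor,\qquad T=\Big\lfloor\frac{\ln(1/\eta)}{8\ln(1/\gamma)}\Big\rfloor,\qquad n=N\le2qk.$$
Then $\Delta/n\ge2^{-21}\gamma(2q)^{-14}T^{-4}\eta^{3/4}>\eta$ for small $\eta$. Theorem 2(b) yields
$$\ln\ln M(n,\eta)\ge\Big(\frac1{224}-o(1)\Big)\frac{\ln^2(1/\eta)}{\ln(1/\gamma)}.$$
This proves (4). The last claim follows because $\ln(1/\gamma)\le2/H$ for $\gamma\ge\frac12$. □

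### 4.6 Proof of Proposition 1

*Part (a).* Arm $1$ has states $0,\dots,L$ and moves from $s$ to $(s-1)_+$ under both actions. It earns $1$ in state $0$ and nothing elsewhere. Arm $2$ earns nothing.

The span of $V^*$ is at least $H-\gamma H=1$, so by (5) the span of $\hat V^*$ is at least $\frac12$. Thus $\beta<\gamma/8$ forces $\varepsilon^1<\frac12$ and $\delta^1<\frac12$.

Suppose that $\phi^1(s)=\phi^1(s')$ with $s<s'$. If $s>0$, the point masses at $\phi^1(s-1)$ and $\phi^1(s'-1)$ are within $2\delta^1<1$, so they coincide. Repeating this gives $\phi^1(0)=\phi^1(s'-s)$. These two states have rewards $1$ and $0$, which contradicts $\varepsilon^1<\frac12$. So $\phi^1$ is injective.

*Part (b).* Take the example of Sect. 3.1 with $n=2$. Let $\mathsf B$ be the set of the $2^{2^T}$ states of the data arm at time $1$ with guess $c=1$. Two such states have tables that differ at some $z$. With the price arm at time $1$ with label $z$, the argument for (6) shows that their optimal values differ by at least $\gamma^T/2$. By (5), distinct $x,x'\in\mathsf B$ satisfy
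$$\operatorname{Lip}(\hat V^*)\;\hat d^1\big(\phi^1(x),\phi^1(x')\big)\ge\gamma^T/4,\tag{10}$$
where $\hat d^1$ is the metric on $\hat{\mathsf S}^1$.

Split $\mathsf B$ into $d=|\mathsf B|/2$ pairs. By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ binary words of length $d$ at pairwise Hamming distance at least $d/4$. Each word selects one state from each pair. For each word, add a state to the data arm that jumps uniformly to the selected states.

Any two of these jump laws differ by at least $\frac14$ on some subset of $\mathsf B$. If $\phi^1$ merged two of the new states, the images of their jump laws would be within Wasserstein distance $2\delta^1$. Then (10) would give $2\delta^1\operatorname{Lip}(\hat V^*)\ge\gamma^T/16$, so $\beta\ge\gamma^{T+1}/32$. Hence $\phi^1$ is injective on the new states, of which there are at least $e^{|\mathsf B|/16}$. □

## 5 Conclusions

In a discounted restless bandit with bounded rewards, each arm can be replaced by a finite quotient whose size does not depend on its state space. In the worst case over the number of arms, the state of this quotient takes $\exp(\Theta(\ln^2(1/\eta)))$ bits, and no aggregation or policy improves the order of the exponent. Bounds that require close transition laws in total variation or Wasserstein distance cannot reach this size. The order of $\ln\ln M(n,\eta)$ for $n$ between about $1/\eta$ and $1/\eta^2$ remains open.

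## A Proof of Lemma 1

Add factors equal to $1$ so that $|I_e|=3$ for every $e$. Consider the pairs $(e,\chi)$, where $\chi\in\{\pm1\}^{I_e}$ has product $+1$. Number them $u=1,\dots,4E$.

Put $\kappa=1/(16NE)$ and $b_u=1-2\kappa u$. Then $b_u\ge1-1/(2N)$, so $b_u^N\ge\frac12$. For $u=(e,\chi)$, define
$$F^i_u=\begin{cases}b_u\big(1+\kappa\chi_if_{e,i}(h^i)\big),&i\in I_e,\\ b_u,&i\notin I_e.\end{cases}$$
Since $|F_u^i-b_u|\le\kappa$, we have $1\ge F^i_1\ge\dots\ge F^i_{4E}\ge0$. So there are independent $Y^i\in\{0,\dots,4E\}$ with $\mathbb P(Y^i\ge u)=F^i_u$.

Put $l_u=1/(8Eb_u^N)\le1/(4E)$ and $C^i=\sum_{u\le Y^i}l_u\in[0,1]$. Then
$$\mathbb E\min_iC^i=\sum_ul_u\prod_iF^i_u=\frac1{8E}\sum_e\sum_\chi\prod_{i\in I_e}\big(1+\kappa\chi_if_{e,i}(h^i)\big).$$
Over the four sign patterns, each $\chi_i$ sums to zero, as does each product of two distinct signs. The inner sum is therefore $4+4\kappa^3\prod_{i\in I_e}f_{e,i}(h^i)$. The total is $\frac12+\kappa^3\Psi/(2E)$, as claimed. □

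## B Proof of Lemma 3

The estimator below is the multilevel scheme of Beck et al. (2023), with two changes. The samples are generated separately by each arm and shared among joint actions. The error is measured in $L^n$, which keeps the branching factor linear in $n$ although there may be nearly $2^n$ actions.

Round all rewards down to multiples of $1/B$, where $B=\lceil8H/\xi\rceil$. This changes $Q^*$ by at most $n\xi/8$. In the rest of the proof, $r^i$, $Q^*$, and $V^*$ refer to the rounded model. Put $K=\lceil48^2nH^2\rceil$ and $\theta=(1+\gamma)/2$.

*The sketch.* For a single arm, $Z_0(s)$ is empty. For $\ell\ge1$, $Z_\ell(s)$ lists $r(s,0)$, $r(s,1)$, and a pair $(Z^+_{a,j,k},Z^-_{a,j,k})$ for every $a\in\{0,1\}$, $j\in[\ell-1]$, and $k\in[K^{\ell-j}]$. To generate a pair, draw $S'\sim p(\cdot\mid s,a)$, and then draw copies of $Z_j(S')$ and $Z_{j-1}(S')$. Different pairs are independent. The states $S'$ are not recorded.

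The number $c_\ell$ of rewards listed in $Z_\ell$ satisfies $c_0=0$ and
$$c_\ell=2+2\sum_{j=1}^{\ell-1}K^{\ell-j}(c_j+c_{j-1}).$$
By induction, $c_\ell\le2+\frac45K^\ell(6^\ell-6)\le(6K)^\ell$.

*The estimator.* Given level-$\ell$ sketches $\boldsymbol Z$ of all arms, let $\boldsymbol Z^\pm_{\boldsymbol a,j,k}=(Z^{i,\pm}_{a^i,j,k})_{i\in[n]}$. Define $U_0=0$, $\bar U_j=\max_{\boldsymbol a\in\mathsf A(m)}U_j(\cdot,\boldsymbol a)$, and
$$U_\ell(\boldsymbol Z,\boldsymbol a)=\sum_ir^i(s^i,a^i)+\gamma\sum_{j=1}^{\ell-1}K^{j-\ell}\sum_{k=1}^{K^{\ell-j}}\Big[\bar U_j(\boldsymbol Z^+_{\boldsymbol a,j,k})-\bar U_{j-1}(\boldsymbol Z^-_{\boldsymbol a,j,k})\Big].\tag{11}$$
The rewards are read from the sketches, so the function $U_\ell$ does not depend on the arms. With independent sketches for different arms, put
$$e_\ell=\sup_{\boldsymbol s}\Big\|\max_{\boldsymbol a\in\mathsf A(m)}\big|U_\ell(\boldsymbol Z_\ell(\boldsymbol s),\boldsymbol a)-Q^*(\boldsymbol s,\boldsymbol a)\big|\Big\|_n.$$

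*Bias.* Fix $\boldsymbol s$ and $\boldsymbol a$. For each $(j,k)$, the successor states of the arms form a draw $\boldsymbol S'$ from the joint kernel. The expectations in (11) telescope to
$$\sum_ir^i(s^i,a^i)+\gamma\,\mathbb E\,\bar U_{\ell-1}\big(\boldsymbol Z_{\ell-1}(\boldsymbol S')\big).$$
By the Bellman equation, this is within $\gamma e_{\ell-1}$ of $Q^*(\boldsymbol s,\boldsymbol a)$.

*Fluctuation.* For fixed $\boldsymbol a$ and $j$, the brackets in (11) are independent and identically distributed. Adding and subtracting $V^*(\boldsymbol S')$ shows that each has $L^n$ norm at most $e_j+e_{j-1}$. For independent copies $Y_1,\dots,Y_L$ of $Y$, symmetrization and Khintchine's inequality give
$$\Big\|L^{-1}\sum_{k}(Y_k-\mathbb EY)\Big\|_n\le2\sqrt{n/L}\;\|Y\|_n.$$
The maximum of at most $2^n$ random variables, dependent or not, has $L^n$ norm at most twice the largest of their $L^n$ norms. Therefore
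$$e_\ell\le\gamma e_{\ell-1}+4\sqrt n\sum_{j=1}^{\ell-1}K^{-(\ell-j)/2}(e_j+e_{j-1}).\tag{12}$$

We claim that $e_\ell\le nH\theta^\ell$. This holds for $\ell=0$. If it holds below $\ell$, then $e_j+e_{j-1}\le3nH\theta^j$, because $\theta\ge\frac12$. Since $\theta\sqrt K\ge2$, the sum in (12) is at most $6nH\theta^{\ell-1}/\sqrt K$. Thus
$$e_\ell\le nH\theta^{\ell-1}\big(\gamma+24\sqrt{n/K}\big)\le nH\theta^\ell.$$

Finally, take $\ell=\lceil2H\ln(8H/\xi)\rceil$, so that $e_\ell\le n\xi/8$. Let $g_m$ be $U_\ell$ clipped to $[0,nH]$, which cannot increase the error. Let $\sigma(\cdot\mid s)$ be the law of $Z_\ell(s)$. Including the rounding, the total error is at most $n\xi/4$. The sketches lie in a set $\mathsf Z$ with $\ln|\mathsf Z|\le(6K)^\ell\ln(B+1)$, which gives the stated size. □

## C Proof of Lemma 5

Under any feasible joint policy, arm $i$ behaves as it would under some randomized single-arm policy, because the other arms can be simulated. Also $\lambda_t(m-\sum_iA^i_t)\ge0$. Hence $Q^*\le D$.

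For the other bound, consider $n$ single-arm policies that start from $(\boldsymbol s,\boldsymbol a)$. Let $G$ be their total expected discounted reward, and let $x_t=\sum_i\mathbb EA^i_t$. The set of attainable $(G,(x_t)_t)$ is convex, since each arm can randomize between two policies.

The function $G+\sum_t\gamma^t\lambda_t(m-x_t)$ is affine in $(G,x)$. It is affine and continuous in $\lambda$ on $\Lambda$, which is convex and compact in the product topology. Under these conditions, the minimax theorem of Fan (1953, Theorem 2) allows the infimum and supremum to be exchanged:
$$D(\boldsymbol s,\boldsymbol a)=\sup\Big[G-H\sum_{t\ge1}\gamma^t(x_t-m)_+\Big].\tag{13}$$

Run any such policies independently. Whenever more than $m$ of the remaining arms ask to be activated, retire the excess arms and keep them passive forever. This joint policy is feasible, and its first action is $\boldsymbol a$.

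Couple it with the unconstrained run, whose actions are $A^i_t$. At most $(\sum_iA^i_t-m)_+$ arms retire at time $t$. By independence, this number has mean at most $(x_t-m)_++\sqrt n/2$. Each retirement at time $t$ costs at most $\gamma^tH$. Therefore
$$Q^*(\boldsymbol s,\boldsymbol a)\ge G-H\sum_{t\ge1}\gamma^t(x_t-m)_+-H^2\sqrt n/2.$$
Taking the supremum and using (13) completes the proof. □
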